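\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypsi}{\bm{\psi}}
\newcommand{\myf}{\bm{f}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\sloppy

\title{The Multi-Letter Expurgated Bound Is Single-Letter at Low Rates for Almost Every Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Dalai's umbrella function $\vartheta(\rho)$ is an upper bound to $E_x^{(n)}(\rho)/\rho$, where $E_x^{(n)}$ is Gallager's expurgated coefficient on blocks of $n$ letters. We ask what the multi-letter coefficient is when this bound is not attained. Consider a channel with no zero-error capacity whose optimal zero-rate input distributions satisfy the Kuhn--Tucker inequalities strictly, as is the case for almost every channel on given alphabets. We prove that $E_x^{(n)}(\rho)=E_x^{(1)}(\rho)$ for all $n$ as soon as $\rho$ exceeds a threshold that depends only on the channel. The multi-letter expurgated bound of such a channel is thus single-letter on an interval of low rates, with no assumption of positive semidefiniteness. We also prove that the umbrella function is exact for all channels with at most four inputs. For a family of channels with five inputs and large $\rho$, we compute the multi-letter coefficient in closed form and show that the umbrella function is not exact.
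\end{abstract}

\section{Introduction}

Gallager's expurgated bound \cite{gallager} can be applied to a discrete memoryless channel or to any of its $n$-fold extensions. Unlike the random coding bound, it may improve with $n$. For channels with a positive zero-error capacity $C_0$, evaluating its limit contains the problem of computing $C_0$ \cite{shannon}, \cite{korn}. The limit was once conjectured to be the reliability function at low rates \cite{sgb}. That conjecture is false (see \cite{dalai-polyanskiy}), but the limit itself has been evaluated for few channels, even among those with $C_0=0$.

The difficulty is that the expurgated coefficient $E_x^{(n)}(\rho)$ involves the minimum of a quadratic form that need not be convex. Jelinek \cite{jelinek} proved that product distributions are optimal when the form is positive semidefinite. If $C_0=0$, the form has this property for all $\rho$ exactly when the Bhattacharyya distance is a squared Euclidean distance \cite{dalai-elias}. Dalai \cite{dalai-umbrella}, \cite{dalai-lower}, extending a construction of Lov\'asz \cite{lovasz}, replaced the form by a smaller semidefinite one. This gives a function $\vartheta(\rho)$ with
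\begin{equation}
\frac{E_x^{(1)}(\rho)}{\rho}\leq \sup_n \frac{E_x^{(n)}(\rho)}{\rho}\leq \vartheta(\rho).
\label{eq:chain}
\end{equation}
Dalai and Polyanskiy \cite{dalai-polyanskiy} evaluated the middle term for the typewriter channels with five inputs or an even number of inputs. In all the evaluations at finite $\rho$ that we know of, the second inequality in \eqref{eq:chain} is an equality. It is not always one: for channels with $C_0>0$ and large $\rho$, this follows from the examples of Haemers \cite{haemers}.

In this paper we ask for which input alphabets equality is guaranteed, and what the middle term is when equality fails. We show that all of \eqref{eq:chain} holds with equality for up to four inputs, and that the second inequality can be strict for five. Our main result is that, for almost every channel, the \emph{first} inequality is an equality for all sufficiently large $\rho$, whether or not the second is. The precise hypothesis is that $C_0=0$ and that the zero-rate optimization satisfies strict complementarity. It is classical that blocks do not help at rate zero when $C_0=0$. Under our hypothesis they do not help on a whole interval of rates, which is the same for all block lengths. In place of a semidefinite comparison, the proof uses two couplings of a pair of random words.

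\section{Basic notions}

\subsection{Expurgated coefficients and the umbrella function}

Let $W(y|a)$ be a discrete memoryless channel with a finite input alphabet $\cX$ of size $K\geq 2$ and a finite output alphabet. Logarithms are natural. Let $\mypsi_a$ be the unit vector with components $\sqrt{W(y|a)}$. For $\rho\geq1$ put
\begin{equation}
d(a,b)=-\log \mypsi_a^\dagger\mypsi_b,\qquad B(a,b)=e^{-d(a,b)/\rho}.
\end{equation}
For a distribution $\mu$ on $\cX^n$ let
\begin{equation}
Q(\mu)=\sum_{\bm{x},\bm{x}'}\mu(\bm{x})\mu(\bm{x}')\prod_{i=1}^n B(x_i,x_i').
\end{equation}
The $n$-letter expurgated coefficient and bound are
\begin{equation}
E_x^{(n)}(\rho)=-\frac{\rho}{n}\log\min_\mu Q(\mu),\qquad
E_{ex}^{(n)}(R)=\sup_{\rho\geq1}\left[E_x^{(n)}(\rho)-\rho R\right].
\end{equation}
We omit the superscript when $n=1$. Product distributions give the first inequality in \eqref{eq:chain}.

Following \cite{dalai-umbrella}, a representation of degree $\rho$ is a family of unit vectors $\tilde{\mypsi}_a$ with $|\tilde{\mypsi}_a^\dagger\tilde{\mypsi}_b|\leq B(a,b)$. The number $\vartheta(\rho)$ is the minimum of $\max_a\log|\myf^\dagger\tilde{\mypsi}_a|^{-2}$ over all such families and all unit vectors $\myf$. Take an optimal choice, and adjust the phases so that $\myf^\dagger\tilde{\mypsi}_a>0$ for all $a$. Projecting onto $\myf^{\otimes n}$ gives
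\begin{equation}
Q(\mu)\geq\Big\|\sum_{\bm{x}}\mu(\bm{x})\,\tilde{\mypsi}_{x_1}\otimes\cdots\otimes\tilde{\mypsi}_{x_n}\Big\|^2\geq e^{-n\vartheta(\rho)}.
\label{eq:umbrella}
\end{equation}
This is the second inequality in \eqref{eq:chain}, and it needs no condition on the signs of the scalar products.

\subsection{Zero-rate optimizers and regular channels}

Suppose that $C_0=0$, which means that the matrix $D=(d(a,b))$ has finite entries. Put
\begin{equation}
\bar d=\max_P P^TDP,
\end{equation}
where $P$ runs over the distributions on $\cX$. Then $E_x(\rho)\to\bar d$ as $\rho\to\infty$ \cite{gallager}, and $E_x^{(n)}(\rho)\leq \bar d$ by Jensen's inequality. We call a maximizing $P$ an \emph{optimizer}, and write $\cS$ for the family of supports of optimizers. The Kuhn--Tucker conditions say that an optimizer satisfies $(DP)(a)\leq\bar d$ for all $a$, with equality on its support. We call the channel \emph{regular} if $C_0=0$ and every optimizer satisfies
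\begin{equation}
(DP)(a)<\bar d\qquad\mbox{whenever }P(a)=0.
\label{eq:strict}
\end{equation}
A regular channel may have several optimizers. Each has at least two letters in its support, since otherwise $D=0$ and \eqref{eq:strict} fails.

\begin{lemma}
\label{lem:regular}
For a regular channel and every $S\in\cS$,
\begin{equation}
y^TDy<0\quad\mbox{for all }y\neq0\mbox{ supported in $S$ with }\one^Ty=0.
\label{eq:neg}
\end{equation}
Moreover, for given input and output alphabets with at least two letters each, Lebesgue-almost every channel is regular.
\end{lemma}

\begin{IEEEproof}
Let $P$ be an optimizer with support $S$ for any channel with $C_0=0$, and let $y$ be as in \eqref{eq:neg}. Since $(P+sy)^TD(P+sy)=\bar d+s^2y^TDy$, we have $y^TDy\leq0$. If equality holds, increase $s$ from zero until a component of $P+sy$ in $S$ vanishes. All these distributions are optimizers, and by continuity the last one still has $D(P+sy)=\bar d$ on $S$. Thus, if \eqref{eq:neg} fails, an optimizer with a strictly smaller support violates \eqref{eq:strict}. This proves the first claim.

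Note that \eqref{eq:neg} makes the linear system
\begin{equation}
\sum_{b\in S}d(a,b)P(b)=t\quad(a\in S),\qquad \sum_{b\in S}P(b)=1
\label{eq:system}
\end{equation}
in the unknowns $(P,t)$ non-singular, because a solution $(y,t)$ of the homogeneous system has $y^TDy=0$.

For the second claim we may assume that all transition probabilities are positive. If the channel is not regular, choose an optimizer $P$ violating \eqref{eq:strict}, say at the letter $c$, whose support $S$ is as small as possible. By the first paragraph, \eqref{eq:neg} holds for $S$. So $(P,\bar d)$ is the unique solution of \eqref{eq:system} and is determined by the rows $W(\cdot|a)$, $a\in S$. Given these rows, $W(\cdot|c)$ must satisfy
\[
\sum_{a\in S}P(a)\log\mypsi_a^\dagger\mypsi_c=-\bar d.
\]
The left side is a real-analytic function of $W(\cdot|c)$ on the open simplex. It is not constant, since each logarithm is strictly concave as $\mypsi_c$ moves along a great circle. The solutions therefore form a null set. Fubini's theorem and a union over the finitely many pairs $(S,c)$ complete the proof.
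\end{IEEEproof}

\section{A single-letter formula}
\label{sec:main}

Let $B_S$ be the principal submatrix of $B$ indexed by $S$. The main result is the following.

\begin{theorem}
\label{th:main}
For every regular channel there is a finite $\rho_0\geq 1$ such that, for all $\rho\geq\rho_0$ and all $n\geq1$,
\begin{equation}
E_x^{(n)}(\rho)=E_x(\rho)=\rho\,\max_{S\in\cS}\,\log\left(\one^TB_S^{-1}\one\right).
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:rates}
For every regular channel, and hence for almost every channel, there is an $R_*>0$ such that
\begin{equation}
E_{ex}^{(n)}(R)=E_{ex}(R)\qquad\mbox{for all }n\geq1\mbox{ and }0\leq R\leq R_*.
\end{equation}
\end{corollary}

The idea is as follows. For large $\rho$, the matrix $B$ is positive definite on each $S\in\cS$, and \eqref{eq:strict} puts a small cost on every letter outside $S$. Indefiniteness matters only at positions where \emph{both} words have such a letter. To bound $Q(\mu)$ from below, we would like to correlate two words drawn from $\mu$ as in the definite case, while keeping their outside letters apart. We construct a coupling that does this, up to an error term. When the error term is too large, a second coupling turns the same term into a gain.

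Throughout this section the channel is regular and $\eps=1/\rho$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$. They, and the words ``for small $\eps$'', depend on the channel alone, and never on $n$ or on a distribution.

\subsection{Two single-letter lemmas}

Fix $S\in\cS$, put $k=|S|-1$, and let $\chi$ be the indicator function of $\cX\setminus S$.

\begin{lemma}
\label{lem:local}
There are constants $\gamma,L>0$ such that the following holds for small $\eps$. The matrix $B_S$ is positive definite, and there is a distribution $P_S$ with support $S$ such that
\begin{equation}
\lambda_S:=\frac{1}{\one^TB_S^{-1}\one}=P_S^TBP_S=1-\eps\bar d+o(\eps).
\end{equation}
There are vectors $v_a\in\mathbb{R}^k$, $a\in\cX$, of norm $O(\sqrt\eps)$, with $\sum_bP_S(b)v_b=0$, such that $G(a,b)=1+\ip{v_a}{v_b}$ satisfies
\begin{equation}
B(a,b)\geq\lambda_S\,e^{\gamma\eps(\chi(a)+\chi(b))}\,G(a,b)\,\big(1-L\eps\chi(a)\chi(b)\big).
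\label{eq:local}
\end{equation}
Finally, every function $\phi$ on $S$ with mean zero under $P_S$ can be written as $\phi(b)=\ip{s}{v_b}$ for a unique $s\in\mathbb{R}^k$, and
\begin{equation}
\|s\|=O\big(\eps^{-1/2}\max_b|\phi(b)|\big).
\label{eq:interp}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $P$ be the optimizer with support $S$. The matrix $D_\eps=(\one\one^T-B)/\eps$ tends to $D$. The system \eqref{eq:system} with $D_\eps$ in place of $D$ therefore has a solution $(P_S,t_\eps)$ that tends to $(P,\bar d)$. For small $\eps$, $P_S$ is a distribution with support $S$. Put $\lambda_S=1-\eps t_\eps=P_S^TBP_S$ and
\[
w_a=\frac{(BP_S)(a)}{\lambda_S}=1+\eps\,\frac{t_\eps-(D_\eps P_S)(a)}{\lambda_S}.
\]
Then $w_a=1$ on $S$. By \eqref{eq:strict}, there is a $\gamma>0$ with $e^{\gamma\eps}\leq w_a\leq1+O(\eps)$ outside $S$. Define
\[
H(a,b)=\frac{B(a,b)}{\lambda_Sw_aw_b}-1.
\]
We have $H=O(\eps)$ and $HP_S=0$.

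On $S\times S$, the matrix $H/\eps$ tends to $\bar d\,\one\one^T-D$. By \eqref{eq:neg}, this limit is positive semidefinite with kernel spanned by $P$. Hence $H_S$ has $k$ positive eigenvalues of exact order $\eps$, and its kernel is spanned by $P_S$. It follows that $B_S=\lambda_S(\one\one^T+H_S)$ is positive definite, and $B_SP_S=\lambda_S\one$ gives the stated formula for $\lambda_S$.

Write $H_S=VV^T$, where $V$ has $k$ columns, and let $v_b$, $b\in S$, be the rows of $V$. The singular values of $V$ have exact order $\sqrt\eps$, and its range is the orthogonal complement of $P_S$. This proves $\sum_bP_S(b)v_b=0$ and the last assertion. For $a\notin S$, define $v_a$ by applying that assertion to $\phi=H(a,\cdot)$. Then $\|v_a\|=O(\sqrt\eps)$ for all $a$. Also, $1+H(a,b)=G(a,b)$ unless $a$ and $b$ are both outside $S$, in which case the ratio of the two sides is $1+O(\eps)$. This gives \eqref{eq:local}.
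\end{IEEEproof}

The vectors $v_a$ are centered under $P_S$, and we will need to center them under an arbitrary distribution. The next lemma does so with a loss that is quadratic in the means, apart from a term for the letters outside $S$, whatever the dependence between the two letters.

\begin{lemma}
\label{lem:center}
The constant $L$ can be chosen so that the following holds for small $\eps$. For every distribution $p$ on $\cX$ there are vectors $u_p(a)\in\mathbb{R}^k$, $a\in\cX$, of norm $O(\sqrt\eps)$, with $\sum_ap(a)u_p(a)=0$. If $(A,A')$ is any pair of random letters with marginals $p$ and $p'$, and $m=\E v_A$, $m'=\E v_{A'}$, then
\begin{equation}
\E\log\frac{G(A,A')}{1+\ip{u_p(A)}{u_{p'}(A')}}\geq\ip{m}{m'}-L\eps\big(\|m\|^2+\|m'\|^2\big)-L\eps^2\,\E\big[\chi(A)+\chi(A')\big].
\label{eq:center}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Sigma=\sum_bP_S(b)v_bv_b^T=O(\eps)$. For $a\in\cX$ and $r\in\mathbb{R}^k$, the function
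\[
\phi(b)=G(a,b)\big(\ip{r}{v_b}-\ip{v_a}{\Sigma r}\big),\qquad b\in S,
\]
is linear in $r$ and has mean zero under $P_S$. So $\phi(b)=\ip{M_ar}{v_b}$ for a unique matrix $M_a$. Since $\phi(b)-\ip{r}{v_b}=O(\eps^{3/2}\|r\|)$, the bound \eqref{eq:interp} gives $M_a=I+O(\eps)$. Now choose
\[
r=\Big(\sum_ap(a)M_a\Big)^{-1}m,\qquad u_p(a)=v_a-M_ar.
\]
These vectors are centered under $p$ and have norm $O(\sqrt\eps)$, and $r=m+O(\eps\|m\|)$. For all $a,b\in\cX$,
\begin{equation}
\frac{\ip{M_ar}{v_b}}{G(a,b)}=\ip{r}{v_b}-\ip{v_a}{\Sigma r}+O(\eps^2)\chi(b).
\label{eq:separable}
\end{equation}
Indeed, for $b\in S$ this is the definition of $M_a$, and for $b\notin S$ both sides are $\ip{r}{v_b}+O(\eps^2)$.

Let $r'$ be the vector associated with $p'$. Using $\log x\geq1-1/x$, and then \eqref{eq:separable} twice, we obtain
\begin{align*}
\log\frac{G(a,b)}{1+\ip{u_p(a)}{u_{p'}(b)}}
&\geq\frac{\ip{M_ar}{v_b}+\ip{v_a}{M_br'}-\ip{M_ar}{M_br'}}{G(a,b)}\\
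&=\ip{r}{v_b}+\ip{r'}{v_a}-\ip{r}{r'}-\ip{v_a}{\Sigma r}-\ip{v_b}{\Sigma r'}\\
&\qquad+O(\eps\|r\|\|r'\|)+O(\eps^2)\big(\chi(a)+\chi(b)\big).
\end{align*}
Each of the five main terms depends on at most one of the two letters. The expectation of their sum is therefore
\[
\ip{r}{m'}+\ip{r'}{m}-\ip{r}{r'}-\ip{m}{\Sigma r}-\ip{m'}{\Sigma r'}=\ip{m}{m'}+O(\eps)\big(\|m\|^2+\|m'\|^2\big),
\]
which proves \eqref{eq:center}.
\end{IEEEproof}

\subsection{Proof of the theorem and of the corollary}

Let $\lambda=\min_{S\in\cS}\lambda_S$. The distribution $P_S^{\otimes n}$, for a minimizing $S$, has $Q=\lambda^n$. It is thus enough to prove that, for small $\eps$, every $n$ and every distribution $\mu$ on $\cX^n$,
\begin{equation}
\Lambda:=\log\big(Q(\mu)/\lambda^n\big)\geq0.
\label{eq:goal}
\end{equation}

Take $\gamma$ and $L$ valid for all $S\in\cS$, and put $\eta=\min\{1/2,\gamma/(8L)\}$. The distributions $p$ with $p(\cX\setminus S)\geq\eta$ for all $S\in\cS$ form a compact set that contains no optimizer. Fix $\kappa\in(0,\gamma]$ such that
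\begin{equation}
p^TDp\leq\bar d-2\kappa\qquad\mbox{on this set.}
\label{eq:kappa}
\end{equation}
These constants do not depend on $\eps$. Finally, put $\theta=\eps^{1/4}$.

\smallskip
\emph{Step 1: marks and hints.}
Let $X$ have law $\mu$, and let $p_i$ be the law of $X_i$. Call position $i$ \emph{near} if $p_i(\cX\setminus S)\leq\eta$ for some $S\in\cS$. In this case fix one such $S$, and write $k_i$, $\chi_i$, $G_i$, $v^i_a$, $u^i_p$ for the objects associated with it. Call the other positions \emph{far}, and for them set $\chi_i\equiv1$. Put
\[
\eta_i=\E\chi_i(X_i),\qquad N=\sum_{i=1}^n\eta_i .
\]

Given $X$, draw independent \emph{marks} $\xi_i\in\{0,1\}$, with $\xi_i=1$ having probability $\theta\chi_i(X_i)$. Write $\Omega=(X,\xi)$. For two marked words $\omega=(\bm{x},\xi)$ and $\omega'=(\bm{x}',\xi')$, define $F=\prod_iF_i$ by
\begin{equation}
F_i=\begin{cases}
e^{\gamma\eps(\chi_i(x_i)+\chi_i(x_i'))}\,G_i(x_i,x_i')\,\big(1-L\sqrt\eps\,\xi_i\xi_i'\big), & i\mbox{ near},\\[1mm]
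1+\theta^{-2}\xi_i\xi_i'\big(B(x_i,x_i')/\lambda-1\big), & i\mbox{ far}.
\end{cases}
\end{equation}
Each $F_i$ is $1+O(\sqrt\eps)$, and so is positive for small $\eps$. Let $\nu(\omega)$ be the law of $\Omega$. Averaging over the marks, and using $\theta^2=\sqrt\eps$ and \eqref{eq:local}, we get
\begin{equation}
\sum_{\omega,\omega'}\nu(\omega)\nu(\omega')F(\omega,\omega')\leq e^{\Lambda}.
\label{eq:F}
\end{equation}

Given $\Omega$, draw a \emph{hint} $T=(T_1,\ldots,T_n)$ with independent components as follows.
\begin{itemize}
\item At a near position, $T_i\in\{0,1\}$. If $\xi_i=1$ then $T_i=1$, and if $\xi_i=0$ then $T_i=1$ with probability $\theta\eta$.
\item At a far position, $T_i=X_i$ if $\xi_i=1$, and $T_i$ is a blank symbol otherwise.
\end{itemize}
We use $\nu$ also for the joint, marginal and conditional laws of $\Omega$ and $T$. The mutual information $I(\Omega;T)$ is at most the expected divergence of $\nu(\cdot|\Omega)$ from any fixed product law. Choose this law to be Bernoulli$(\theta\eta)$ at near positions and the law of $T_i$ at far ones. A near position contributes $\theta\eta_i\log(1/(\theta\eta))$. A far position contributes the entropy of $T_i$, which is at most $\theta\log(eK/\theta)$. Hence
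\begin{equation}
I(\Omega;T)\leq N\,\theta\log\frac{eK}{\theta\eta}=o(1)\,N.
\label{eq:leak}
\end{equation}

\smallskip
\emph{Step 2: a sequence independent of the hint.}
For the near positions $i$, in increasing order, we generate random vectors $Z_i\in\{-1,1\}^{k_i}$. Let $q_i$ be the conditional law of $X_i$ given $T$ and the vectors $Z_{<i}$ already generated, and set
\begin{equation}
\Pr(Z_i=z_i\mid\Omega,T,Z_{<i})=2^{-k_i}\big(1+\ip{u^i_{q_i}(X_i)}{z_i}\big).
\end{equation}
For small $\eps$ this is a strictly positive probability distribution. Since $u^i_{q_i}$ is centered under $q_i$, the vector $Z_i$ is uniform given $(T,Z_{<i})$. So the whole sequence $Z$ has the uniform law $\sigma$ and is \emph{independent of $T$}. The law of $(\Omega,T,Z)$ is $\nu(\omega,t)\sigma(z)\ell$, where
\[
\ell=\prod_{i\ \mathrm{near}}\big(1+\ip{u^i_{q_i}(x_i)}{z_i}\big),\qquad q_i=q_i(t,z_{<i}).
\]

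Consider a second pair $(\omega',t')$ with the same $z$, and denote the corresponding quantities by primes. Put
\[
h_i=1+\ip{u^i_{q_i}(x_i)}{u^i_{q_i'}(x_i')},\qquad h=\prod_{i\ \mathrm{near}}h_i.
\]
The positive number $h_i$ depends on $z$ only through $z_{<i}$, and it is the average over $z_i$ of the $i$-th factor of $\ell\ell'$. Summing over the $z_i$ from the last to the first, we obtain
\begin{equation}
\sum_z\sigma(z)\,\frac{\ell\,\ell'}{h}=1
\label{eq:telescope}
\end{equation}
for all $\omega,\omega'$ and all $t,t'$ of positive probability. For near $i$, let $m_i=\sum_aq_i(a)v^i_a$, and put
\[
\Xi=\sum_{i\ \mathrm{near}}\E\|m_i\|^2.
\]

\smallskip
\emph{Step 3: the coupling with independent hints.}
Let $(\Omega,T)$ and $(\Omega',T')$ be conditionally independent copies given $Z$. Their joint law with $Z$ is $\nu(\omega,t)\nu(\omega',t')\sigma(z)\ell\ell'$. By \eqref{eq:telescope} and \eqref{eq:F}, $\E[F/h]\leq e^\Lambda$. Jensen's inequality then gives
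\begin{equation}
\Lambda\geq\sum_{i\ \mathrm{near}}\E\log\frac{F_i}{h_i}+\sum_{i\ \mathrm{far}}\E\log F_i.
\label{eq:jensen1}
\end{equation}
Because $T$ is independent of $Z$, it is independent of $(\Omega',T',Z)$. Likewise, $T'$ is independent of $(\Omega,T,Z)$.

At a far position, $F_i$ is a function of the independent variables $T_i$ and $T_i'$. We have $B(a,b)/\lambda-1=\eps(\bar d-d(a,b))+o(\eps)$, and $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$. By \eqref{eq:kappa}, for small $\eps$,
\begin{equation}
\E\log F_i\geq\eps\big(\bar d-p_i^TDp_i\big)-o(\eps)-O(\eps^2/\theta^2)\geq\kappa\eps=\kappa\eps\eta_i.
\label{eq:far}
\end{equation}

At a near position, $\xi_i\leq T_i$, and $T_i$ is independent of $\xi_i'$. Thus
\begin{equation}
\E[\xi_i\xi_i']\leq\E[T_i]\,\E[\xi_i']\leq2\theta\eta\cdot\theta\eta_i=2\sqrt\eps\,\eta\,\eta_i.
\label{eq:apart}
\end{equation}
Given $(T,T',Z_{<i})$, the letters $X_i$ and $X_i'$ have laws $q_i$ and $q_i'$, so Lemma \ref{lem:center} applies conditionally. Since $T$, $T'$ and $Z$ are mutually independent,
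\[
\E\ip{m_i}{m_i'}=\E\big\|\E[m_i\mid Z]\big\|^2\geq0.
\]
Combining these facts with $\log(1-x)\geq-2x$ for $0\leq x\leq1/2$, we find
\begin{align}
\E\log\frac{F_i}{h_i}
&\geq2\gamma\eps\eta_i-4L\eta\,\eps\eta_i-2L\eps\,\E\|m_i\|^2-2L\eps^2\eta_i\nonumber\\
&\geq\gamma\eps\eta_i-2L\eps\,\E\|m_i\|^2
\label{eq:near}
\end{align}
for small $\eps$, by the choice of $\eta$. Substituting \eqref{eq:far} and \eqref{eq:near} in \eqref{eq:jensen1} gives
\begin{equation}
\Lambda\geq\eps\,(\kappa N-2L\,\Xi).
\label{eq:first}
\end{equation}

\smallskip
\emph{Step 4: the coupling with a common hint.}
Now let $T'=T$, and let $\Omega$ and $\Omega'$ be conditionally independent copies given $(T,Z)$. The joint law is $\nu(t)\nu(\omega|t)\nu(\omega'|t)\sigma(z)\ell\ell'$. By \eqref{eq:telescope} and \eqref{eq:F},
\[
\E\left[\frac{\nu(\Omega)}{\nu(\Omega|T)}\,\frac{F}{h}\right]\leq\sum_{t,\omega,\omega'}\nu(\omega)\,\nu(\omega',t)\,F(\omega,\omega')\leq e^\Lambda .
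\]
The first inequality only adds the terms with $\nu(\omega|t)=0$. By Jensen's inequality,
\begin{equation}
\Lambda\geq\sum_{i\ \mathrm{near}}\E\log\frac{F_i}{h_i}+\sum_{i\ \mathrm{far}}\E\log F_i-I(\Omega;T).
\end{equation}
A far position contributes at least $-O(\sqrt\eps)=-O(\sqrt\eps)\eta_i$. At a near position we now have $q_i'=q_i$ and $m_i'=m_i$. We apply Lemma \ref{lem:center} conditionally on $(T,Z_{<i})$, and use only $\E[\xi_i\xi_i']\leq\eta_i$, to get
\[
\E\log\frac{F_i}{h_i}\geq(1-2L\eps)\,\E\|m_i\|^2-2L\sqrt\eps\,\eta_i-2L\eps^2\eta_i.
\]
The law of $(T,Z)$, and hence $\Xi$, is the same as in Step 3. Together with \eqref{eq:leak}, these estimates give $\Lambda\geq\Xi/2-o(1)N$. For small $\eps$ the coefficient $o(1)$ is at most $\kappa/(4L)$, and so
\begin{equation}
\Lambda\geq-\frac{1}{4L}\,(\kappa N-2L\,\Xi).
\label{eq:second}
\end{equation}
At least one of the right sides of \eqref{eq:first} and \eqref{eq:second} is non-negative. None of the conditions on $\eps$ involved $n$ or $\mu$, so \eqref{eq:goal} and the theorem follow.

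\smallskip
For the corollary, recall that $-\rho\log\E e^{-U/\rho}$ is non-decreasing in $\rho$ for any bounded random variable $U$, and strictly increasing if $U$ is not constant. Hence each $E_x^{(n)}$ is non-decreasing. The distance between two independent letters drawn from a distribution attaining $E_x(\rho_0)>0$ takes both the value zero and a positive value. Therefore
\[
R_*:=\frac{E_x(2\rho_0)-E_x(\rho_0)}{2\rho_0}>0.
\]
For $0\leq R\leq R_*$ and $\rho\leq\rho_0$ we have
\[
E_x^{(n)}(\rho)-\rho R\leq E_x^{(n)}(\rho_0)=E_x(\rho_0)\leq E_x(2\rho_0)-2\rho_0R.
\]
The supremum defining $E_{ex}^{(n)}(R)$ can thus be restricted to $\rho\geq\rho_0$, where it does not depend on $n$. \hfill$\blacksquare$

\section{Connections with the umbrella function and other results}

We now return to the second inequality in \eqref{eq:chain}. With few inputs it is always an equality, with no assumption on $C_0$ or on the definiteness of $B$.

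\begin{theorem}
\label{th:four}
If $K\leq4$, then $E_x^{(n)}(\rho)=\rho\,\vartheta(\rho)$ for all $n\geq1$ and $\rho\geq1$. Moreover, $\vartheta(\rho)$ is attained by a representation with non-negative scalar products.
\end{theorem}

The last statement gives, for these channels, an optimal representation with the sign property conjectured in \cite[footnote 2]{dalai-umbrella}. We use Diananda's theorem \cite{diananda}: a symmetric matrix of order at most four whose quadratic form is non-negative on the non-negative orthant is the sum of a positive semidefinite matrix and a symmetric matrix with non-negative entries. Its use in minimizing a quadratic form over the simplex is standard (see \cite{bomze} for the copositive formulation). What has to be added is control of the signs, without which the comparison need not pass to Kronecker powers.

\begin{IEEEproof}
Let $\lambda=\min_PP^TBP$. Apply Diananda's theorem to $B-\lambda\one\one^T$, and move the diagonal of the non-negative summand to the semidefinite one. We obtain real vectors $g_a$ with
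\begin{equation}
\|g_a\|^2=1-\lambda,\qquad\lambda+\ip{g_a}{g_b}\leq B(a,b).
\label{eq:g}
\end{equation}
It is enough to arrange also that $\lambda+\ip{g_a}{g_b}\geq0$, where we may allow $\|g_a\|^2\leq1-\lambda$. Indeed, take orthonormal vectors $\myf$, $e_a$ orthogonal to all the $g_b$, and choose $c_a$ so that $\tilde{\mypsi}_a=\sqrt\lambda\,\myf+g_a+c_ae_a$ has unit norm. This representation shows that $\vartheta(\rho)\leq-\log\lambda=E_x(\rho)/\rho$, so that \eqref{eq:chain} holds with equality.

If $\lambda\geq1/2$, the required sign follows from the Cauchy--Schwarz inequality. Otherwise, let $P$ be a minimizer and $S$ its support. Since $\lambda\geq\sum_aP(a)^2$, we have $|S|\geq3$. Averaging the inequality in \eqref{eq:g} under $P\times P$ shows that $\sum_aP(a)g_a=0$ and that equality holds on $S\times S$. If $S=\cX$, we are done.

There remains the case $K=4$, $S=\{1,2,3\}$. No two of $g_1,g_2,g_3$ are opposite, because their scalar products are at least $-\lambda>\lambda-1$. So they span a plane, lie on a circle in it, and each is a negative combination of the other two. Replace $g_4$ by the shortest vector $g$ satisfying the three constraints
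\[
\lambda+\ip{g}{g_a}\leq B(4,a),\qquad a\in S.
\]
Then $\|g\|\leq\|g_4\|$. If $g=0$, we are done. Otherwise, by the Kuhn--Tucker conditions, $-g$ is a positive combination of vectors $g_a$ whose constraints are tight. Since they lie in a plane, one or two of them suffice. Thus $-g$ points either to one tight vector or into the shorter arc between two of them, and this arc does not contain the third vector. In both cases $\ip{g}{g_a}$ is smallest at a tight constraint, where $\lambda+\ip{g}{g_a}=B(4,a)\geq0$.
\end{IEEEproof}

Five inputs are enough for the umbrella function to fail. Take the noisy typewriter discussed in \cite{dalai-umbrella} and add erasures: on input $a\in\mathbb{Z}_5$, the output is an erasure with probability $\delta$, and is $a$ or $a+1$ with probability $(1-\delta)/2$ each.

\begin{theorem}
\label{th:five}
For $0<\delta\leq1/3$ this channel is regular. Put $b_1=((1+\delta)/2)^{1/\rho}$ and $b_2=\delta^{1/\rho}$. For all $\rho$ above a threshold depending on $\delta$, and all $n\geq1$,
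\begin{equation}
\frac{E_x^{(n)}(\rho)}{\rho}=\log\frac{3+b_1-4b_2}{1+b_1-2b_2^2}<\log\frac{\sqrt5}{1+(\sqrt5-1)b_2}\leq\vartheta(\rho).
\label{eq:five}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Letters that differ by $\pm1$ are at distance $d_1=\log(2/(1+\delta))$, and letters that differ by $\pm2$ are at distance $d_2=\log(1/\delta)$. As a function of $d_2$, the distance $d_1$ is concave and vanishes at zero. Hence $\tau=d_1/d_2$ increases with $\delta$, and
\[
\tau\leq\frac{\log(3/2)}{\log3}<\frac{3-\sqrt5}{2},\qquad\mbox{so that}\qquad\tau(3-\tau)<1.
\]

For the vector $y=(s,t,-t,-s)$ on four consecutive letters,
\[
y^TDy=-2d_2\big(s^2+2(1-\tau)st+\tau t^2\big).
\]
This takes positive values, since $(1-\tau)^2>\tau$. By the proof of Lemma \ref{lem:regular}, an optimizer therefore uses at most three letters. Up to rotation, the triples are $\{0,1,2\}$ and $\{0,2,3\}$, and every pair lies in a triple of the second kind. A distribution with support $\{0,1,2\}$ is strictly improved by moving the mass of $1$ to $3$. On $\{0,2,3\}$,
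\[
P^TDP=2d_2P(0)(1-P(0))+2d_1P(2)P(3)
\]
has a unique maximum, at $P(2)=P(3)=1/(4-\tau)$, with value $\bar d=2d_2/(4-\tau)$. The optimizers are the five rotations of this $P$. At the two unused letters,
\[
(DP)(1)=(DP)(4)=d_2\,\frac{1+\tau(3-\tau)}{4-\tau}<\bar d.
\]
So the channel is regular. Computing $\one^TB_S^{-1}\one$ for $S=\{0,2,3\}$ in Theorem \ref{th:main} gives the equality in \eqref{eq:five}.

Next take an optimal representation with phases chosen as for \eqref{eq:umbrella}. Let $c_j$ be the average over $a$ of the real part of $\tilde{\mypsi}_a^\dagger\tilde{\mypsi}_{a+j}$, so that $c_2\leq b_2$. The circulant matrix with first row $(1,c_1,c_2,c_2,c_1)$ is an average of Gram matrices. Its eigenvalue $1-\varphi c_1+c_2/\varphi$, where $\varphi=(1+\sqrt5)/2$, is therefore non-negative. It follows that
\[
e^{-\vartheta(\rho)}\leq\Big\|\frac15\sum_a\tilde{\mypsi}_a\Big\|^2=\frac{1+2c_1+2c_2}{5}\leq\frac{1+(\sqrt5-1)b_2}{\sqrt5},
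\]
which is the last inequality in \eqref{eq:five}. After multiplication by $\rho$, the two logarithms in \eqref{eq:five} tend to $2d_2/(4-\tau)$ and $(1-1/\sqrt5)d_2$. The first limit is the smaller one because $\tau<(3-\sqrt5)/2$.
\end{IEEEproof}

The same estimate gives $\liminf_{\rho\to\infty}\rho\,\vartheta(\rho)\geq(1-1/\sqrt5)\min_ad(a,a+2)$ for any channel with input alphabet $\mathbb{Z}_5$. The right side exceeds $\bar d$ in a neighborhood of the example. Thus, on a set of channels of positive measure, Theorem \ref{th:main} gives a value that no representation of degree $\rho$ can certify.

The example also shows that the threshold in Theorem \ref{th:main} is needed. At $\delta=0$ we have $E_x(\rho)/\rho\to\log2$ \cite{korn}, while Shannon's code of length two \cite{shannon} gives $E_x^{(2)}(\rho)/\rho\geq\log\sqrt5$. By continuity, for each fixed large $\rho$ the inequality $E_x^{(2)}(\rho)>E_x(\rho)$ persists for small $\delta>0$. So blocks can help on a regular channel, and $\rho_0$ cannot be bounded in terms of the alphabet sizes alone.

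Some ingredients of Section \ref{sec:main} have familiar relatives. Building a coupling one position at a time from conditional laws is the method of Marton \cite{marton}. The sequence $Z$, shared by two words with different conditional means, was suggested by the stochastic control representations of Gaussian integrals and of entropy \cite{boue-dupuis}, \cite{lehec}, with the vectors $m_i$ in the role of the drift. Lemma \ref{lem:center} is a linearized form of Sinkhorn's matrix scaling \cite{sinkhorn}.

Finally, the results concern the expurgated bound and do not determine the reliability function. The proof of Theorem \ref{th:main} uses the strict inequality \eqref{eq:strict} to pay for the coincidences in \eqref{eq:apart} and for the information in the hint. We do not know whether the theorem remains true for channels with $C_0=0$ that are not regular.

\end{document}
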